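\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Support size of Haar-type tight framelets with higher vanishing moments on hierarchical partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

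\begin{document}
\maketitle

\begin{abstract}
In the directional Haar tight framelets of Xiao and Zhuang, each framelet has one vanishing moment and lives on two children of a block in a hierarchical partition. We study how many children are needed for $q+1$ vanishing moments, when the scaling functions form an orthonormal basis of the polynomials of degree at most $q$. In the worst case over compact sets in $\R^d$ and their partitions, the answer is exactly $\binom{d+q}{q}+1$. For fixed $q\ge1$, the order $d^{q/2}$ is necessary on the dyadic cube and sufficient for every hierarchical partition into boxes. On the dyadic square, two vanishing moments already force some framelet to use all four sub-squares. The lower bounds allow arbitrary square-integrable framelets, and the matching systems are piecewise polynomial.

\medskip
\noindent\textbf{Keywords:} directional Haar tight framelets, vanishing moments, hierarchical partitions, bounded domains, factor width, Hadamard matrices
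\end{abstract}

\section{Introduction and motivation}\label{sec:intro}

A multiscale representation system is commonly judged by its tightness, the size of its supports, and its vanishing moments. Tightness allows one system to serve for both analysis and synthesis. Small supports locate singularities, and vanishing moments make the coefficients of smooth signals small. Directional Haar tight framelets do very well on the first two counts. They were introduced on $\R^2$ in \cite{LCSHT} and on $\R^d$ in \cite{HLZ}. Xiao and Zhuang \cite{XZ} built them on arbitrary compact sets, and variants are now used on spheres and graphs \cite{FZ,LFZ,ZZ}.

Let us recall the setting of \cite{XZ}. Let $K\subseteq\R^d$ be compact, with Lebesgue measure $|K|>0$. A \emph{hierarchical partition} $\{\cB_j\}_{j\in\N_0}$ is a sequence of finite partitions of $K$, up to null sets, into \emph{blocks} of positive measure. It is required that $\cB_0=\{K\}$, that $\cB_{j+1}$ refines $\cB_j$, and that the largest diameter in $\cB_j$ tends to zero. The \emph{children} of $B\in\cB_j$ are the blocks $B_1,\ldots,B_m\in\cB_{j+1}$ into which it splits. All functions below are real-valued, and a countable family $X$ is a \emph{tight frame} if $\sum_{\psi\in X}\la f,\psi\ra^2=\|f\|_2^2$ for all $f$. By \cite[Theorem 1]{XZ}, the normalized constant and the functions
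\begin{equation}\label{eq:XZ}
\sqrt{\frac{|B_{\ell'}|}{|B|}}\,\gamma_\ell-\sqrt{\frac{|B_{\ell}|}{|B|}}\,\gamma_{\ell'},\qquad
\gamma_\ell:=\frac{\chi_{B_\ell}}{\sqrt{|B_\ell|}},\quad 1\le\ell<\ell'\le m,
\end{equation}
taken over all blocks, form a tight frame for $L_2(K)$. However large $m$ is, each framelet involves only two children, and this is what gives it a direction. When the blocks are tensor products of intervals, one gets the \emph{adaptive directional Haar tight framelets} (AdaDHF) used in \cite{XZ} for digraph signals.

The framelets \eqref{eq:XZ} have one vanishing moment. The third of the final remarks in \cite{XZ} proposes to look for similar systems with more. We examine how far this can be done, through two problems:
\begin{enumerate}
\item[1)] How many children must a framelet with $q+1$ vanishing moments be allowed to use, if the construction is to work on every compact set?
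\item[2)] How many are needed for the partitions into boxes that underlie the AdaDHF?
\end{enumerate}

Let $\Pi_q$ be the space of polynomials on $\R^d$ of total degree at most $q$, and put
\[
n:=\dim\Pi_q=\binom{d+q}{q}.
\]
A function has $q+1$ \emph{vanishing moments} if it is orthogonal to $\Pi_q$.

\begin{definition}\label{def:sys}
A tight frame $\Phi\cup\Psi$ for $L_2(K)$ is a \emph{$(q,k)$-system} on $\{\cB_j\}_{j\in\N_0}$ if $\Phi$ is an orthonormal basis of $\Pi_q\subseteq L_2(K)$, and each framelet $\psi\in\Psi$ has $q+1$ vanishing moments and vanishes outside at most $k$ children of one block. It is \emph{piecewise polynomial} if each $\psi$ agrees on each of these children with an element of $\Pi_q$.
\end{definition}

Thus \eqref{eq:XZ} gives a piecewise polynomial $(0,2)$-system. The partition is regarded as given. Inserting extra levels would lower the count, but only by enlarging the blocks that are counted. Other choices of $\Phi$ are covered by the lower bound in Theorem~\ref{thm:lower}(iii).

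For the first problem, the answer is exactly $k=n+1$ (Theorem~\ref{thm:compact}), which is of order $d^q$ for fixed $q$. We obtain it by reading \eqref{eq:XZ} as the identity $\operatorname{Var}f(x)=\frac12\E|f(x)-f(x')|^2$ for independent uniform points $x,x'$. Its analogue for higher moments is a formula
\begin{equation}\label{eq:point}
\dist_B(f)^2=\E\Big|\sum_{a=1}^k c_af(x_a)\Big|^2,\qquad \dist_B(f):=\min_{p\in\Pi_q}\|f-p\|_{L_2(B)},
\end{equation}
with random coefficients and points whose joint law does not depend on $f$. A classical determinant identity provides such a formula with $k=n+1$.

For the second problem, which is the harder one, the answer is of the order of the square root of the first. For fixed $q\ge1$, the dyadic partition of the cube requires $k\ge c_qd^{q/2}$ (Theorem~\ref{thm:lower}). Conversely, every hierarchical partition into boxes carries a piecewise polynomial $(q,k)$-system with $k\le C_qd^{q/2}$ (Theorem~\ref{thm:upper}). To prove this we establish \eqref{eq:point} on the cube with $O(d^{q/2})$ points. In high dimensions these points are far too few to determine a polynomial in $\Pi_q$, yet the random functional must annihilate $\Pi_q$ almost surely. We build it from rotations, random colourings of the coordinates, and Hadamard matrices.

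We next describe the closest earlier work. The piecewise polynomial detail spaces we use are those of Alpert \cite{Alpert}; see \cite{GR} for a recent account in several variables. Their orthonormal bases come with no restriction on the number of children in a support. On $\R^d$, Diao and Han \cite{DH} construct quasi-tight framelets that have either two-tap filters and one vanishing moment, or high vanishing moments. On hierarchical partitions, Li, Feng and Zhuang \cite{LFZ} give matrix conditions for piecewise constant tight framelets, and Zheng and Zhuang \cite{ZZ} obtain generalized vanishing moments on graphs with filters that may involve all children. We know of no earlier bounds on the least $k$ in Definition~\ref{def:sys} for $q\ge1$. In matrix terms, this number is a block version of the \emph{factor width} \cite{BCPT,JMP} of a projection. The scale $\sqrt d$ also occurs in statistics, where $O(\sqrt d)$ independent samples suffice to estimate the residual variance of a linear regression with isotropic design \cite{Dicker,KV}. Those estimators can be negative, so they do not give \eqref{eq:point} or a tight frame.

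Section~\ref{sec:compact} treats general compact sets, and Section~\ref{sec:cube} treats boxes. Section~\ref{sec:examples} finds the exact value of $k$ in two examples, and Section~\ref{sec:remarks} contains further remarks. The lemmas of Section~\ref{sec:cube} are proved in Section~\ref{sec:proofs}.

\section{Tight framelets with vanishing moments on compact sets}\label{sec:compact}

Write $u\otimes v$ for the operator $f\mapsto\la f,v\ra u$, and $\cP$ for the orthogonal projection of $L_2(K)$ onto $\Pi_q$. Every $(q,k)$-system satisfies
\begin{equation}\label{eq:res}
\sum_{\psi\in\Psi}\psi\otimes\psi=\Id-\cP,\qquad\text{that is,}\qquad \sum_{\psi\in\Psi}\la f,\psi\ra^2=\dist_K(f)^2 .
\end{equation}
Moreover, each of its framelets vanishes outside at most $k$ blocks of $\cB_1$. Our lower bounds for $(q,k)$-systems use only these two facts.

We say that a block $B$ has a \emph{$k$-point formula} if \eqref{eq:point} holds for all bounded Borel functions $f$. The first lemma turns such formulas into framelets.

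\begin{lemma}\label{lem:frames}
If every block of a hierarchical partition has a $k$-point formula, then the partition carries a piecewise polynomial $(q,k)$-system. A block with $m$ children contributes at most $\binom{(m-1)n+1}{2}$ framelets.
\end{lemma}

\begin{proof}
Let $B$ have children $B_1,\ldots,B_m$, which we may take to be disjoint Borel sets. Put
\[
\cV:=\bigoplus_{\ell=1}^m\chi_{B_\ell}\Pi_q,\qquad \cW_B:=\cV\ominus\chi_B\Pi_q,\qquad \dim\cW_B=(m-1)n.
\]
On $\cV$, the functional $f\mapsto\sum_ac_af(x_a)$ is the inner product with a random $\psi\in\cV$. This $\psi$ vanishes on every child that contains no $x_a$. By \eqref{eq:point}, $\E\,\psi\otimes\psi$ is the projection onto $\cW_B$. In particular, $\psi\in\cW_B$ almost surely.

Consider the operators $u\otimes u$, where $u\in\cW_B$ is a unit vector supported on at most $k$ children. They form a compact set of operators of trace one, so the convex cone they generate is closed. It therefore contains $\E\,\psi\otimes\psi$. By Carath\'eodory's theorem in the space of symmetric operators on $\cW_B$, this projection is a nonnegative combination of at most $\binom{\dim\cW_B+1}{2}$ of them. Rescaling the vectors $u$ gives a tight frame for $\cW_B$.

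The orthogonal sum of $\Pi_q$ and the spaces $\cW_B$ with $B\in\cB_j$, $j<J$, consists of all piecewise polynomials of degree at most $q$ on $\cB_J$. Since the diameters tend to zero, the union of these spaces is dense in $L_2(K)$. Hence the local frames and an orthonormal basis of $\Pi_q$ together form a tight frame.
\end{proof}

The second lemma is the usual Cauchy--Schwarz test for factor width.

\begin{lemma}\label{lem:CS}
Let $\cB_1=\{B_1,\ldots,B_m\}$, with normalized indicators $\gamma_1,\ldots,\gamma_m$. Suppose that $\sum_{\psi\in\Psi}\psi\otimes\psi=\Id-T$, where each $\psi$ vanishes outside at most $k$ blocks of $\cB_1$. Put $G_{ab}:=\la T\gamma_a,\gamma_b\ra$ and $A:=\Id_m-G$. Then
\[
\sum_{a,b}w_aw_b|A_{ab}|\le k\sum_aw_a^2A_{aa}\qquad\text{for all }w_1,\ldots,w_m\ge0 .
\]
\end{lemma}

\begin{proof}
We have $A=\sum_\psi v_\psi v_\psi^\top$, where $v_\psi:=(\la\psi,\gamma_a\ra)_a$ has at most $k$ nonzero entries. Sum the inequalities $(\sum_aw_a|v_\psi(a)|)^2\le k\sum_aw_a^2v_\psi(a)^2$ over $\psi$.
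\end{proof}

These two lemmas settle the first problem.

\begin{theorem}\label{thm:compact}
Let $d\ge1$, $q\ge0$ and $n=\binom{d+q}{q}$.
\begin{itemize}
\item[\rm(i)] Every hierarchical partition of a compact set $K\subseteq\R^d$ with $|K|>0$ carries a piecewise polynomial $(q,n+1)$-system, with the number of framelets bounded as in Lemma~\ref{lem:frames}.
\item[\rm(ii)] There are a union $K$ of $n+1$ disjoint cubes and a hierarchical partition of $K$ that carries no $(q,n)$-system.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $p_1,\ldots,p_n$ be an orthonormal basis of $\Pi_q$ in $L_2(B)$, and put $p_0:=f$. The Gram determinant of $p_0,\ldots,p_n$ equals $\dist_B(f)^2$. Andr\'eief's identity, the integral form of the Cauchy--Binet formula \cite{Forrester}, gives
\[
\dist_B(f)^2=\frac1{(n+1)!}\int_{B^{n+1}}\Big(\det\big(p_i(x_a)\big)_{i,a=0}^n\Big)^2dx_0\cdots dx_n .
\]
Expanding the determinant along the row of $f$ shows that this is an $(n+1)$-point formula. Now apply Lemma~\ref{lem:frames}.

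(ii) Fix a basis $p_1,\ldots,p_n$ of $\Pi_q$. Choose distinct points $y_0,\ldots,y_n$ such that all $n\times n$ minors of the $(n+1)\times n$ matrix $U:=(p_i(y_a))_{a,i}$ are nonzero. Generic points will do, since each minor is a nonzero polynomial in the points. A unit vector $c$ with $c^\top U=0$ then has no zero entry.

For small $\varepsilon>0$, let $K$ be the union of the cubes $B_a:=y_a+[-\varepsilon,\varepsilon]^d$. Let $\cB_1$ consist of these cubes, and refine them dyadically. For $T=\cP$, the matrix in Lemma~\ref{lem:CS} is $G=U_\varepsilon M_\varepsilon^{-1}U_\varepsilon^\top$, where
\[
(U_\varepsilon)_{ai}:=\frac1{|B_a|}\int_{B_a}p_i,\qquad (M_\varepsilon)_{ii'}:=\sum_a\frac1{|B_a|}\int_{B_a}p_ip_{i'} .
\]
As $\varepsilon\to0$, we get $A\to\Id-U(U^\top U)^{-1}U^\top=cc^\top$. With $w_a:=1/|c_a|$, the two sums in Lemma~\ref{lem:CS} tend to $(n+1)^2$ and $n+1$. So the inequality fails for $k=n$ when $\varepsilon$ is small.
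\end{proof}

For $q=0$, part (i) gives two children per framelet and at most $\binom m2$ framelets per block, as in \eqref{eq:XZ}.

\section{Tight framelets with vanishing moments on boxes}\label{sec:cube}

A \emph{box} is a product of $d$ bounded intervals of positive length. Our questions are invariant under affine maps, so we work on $[-1,1]^d$, with Lebesgue measure normalized to total mass one. Let $P_j$ be the Legendre polynomials. For $j\in\N_0$ and $\alpha\in\N_0^d$, put
\[
D_j:=2j+1,\qquad D_\alpha:=\prod_iD_{\alpha_i},\qquad L_j:=\sqrt{D_j}\,P_j,\qquad L_\alpha(x):=\prod_iL_{\alpha_i}(x_i).
\]
The $L_\alpha$ form an orthonormal basis, and those with $|\alpha|:=\sum_i\alpha_i\le q$ span $\Pi_q$. A statement in square brackets, such as $[|\alpha|>q]$, stands for $1$ if it is true and for $0$ otherwise.

\subsection{Lower bounds}

The first dyadic level consists of the orthants $B_s$, $s\in\{\pm1\}^d$. Sign vectors are multiplied coordinatewise. For $S\subseteq\{1,\ldots,d\}$, write $s^S:=\prod_{i\in S}s_i$ and
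\[
r_S(x):=\prod_{i\in S}\sgn x_i=2^{-d/2}\sum_ss^S\gamma_s(x).
\]
We use two consequences of Bonami's hypercontractive inequality \cite[Theorems 9.21 and 9.22]{OD}. If $u$ is a polynomial of degree at most $q$ on $\{\pm1\}^d$ with the uniform probability measure, then
\begin{equation}\label{eq:hyper}
\|u\|_2\le e^q\|u\|_1,\qquad \|u\|_p\le(p-1)^{q/2}\|u\|_2\quad(p\ge2).
\end{equation}

\begin{theorem}\label{thm:lower}
Let $K=[-1,1]^d$ and $q\ge1$.
\begin{itemize}
\item[\rm(i)] If $\cB_1$ is a tensor product of partitions into intervals that splits at least two coordinate axes, then there is no $(q,2)$-system.
\item[\rm(ii)] If $d\ge q$, then every $(q,k)$-system on the dyadic partition satisfies
\[
k\ge\Big(\frac3{4e}\Big)^q\binom dq^{1/2}.
\]
\item[\rm(iii)] Let $d\ge q$ and $k,N\ge1$. Suppose that all but at most $N$ elements of a tight frame for $L_2(K)$ have $q+1$ vanishing moments and vanish outside at most $k$ orthants. Then
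\[
k\ge\frac1e\Big(\frac34\Big)^q\binom dq^{1/2}(1+\ln N)^{-q/2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Suppose that there is a $(q,2)$-system. Regard indicators as multiplication operators, and put $T_\ell:=\cP\chi_{B_\ell}\cP$ for $B_\ell\in\cB_1$. For $\ell\ne\ell'$, \eqref{eq:res} gives
\[
-T_\ell T_{\ell'}=\sum_\psi(\cP\chi_{B_\ell}\psi)\otimes(\cP\chi_{B_{\ell'}}\psi).
\]
A nonzero term comes from a framelet supported on $B_\ell\cup B_{\ell'}$, and then $\cP\chi_{B_{\ell'}}\psi=-\cP\chi_{B_\ell}\psi$. So $T_\ell T_{\ell'}$ is symmetric, which means that the $T_\ell$ commute.

We may assume that $\cB_1$ cuts the first axis at $a\in(-1,1)$ and the second at $b\in(-1,1)$. Then $T':=\cP\chi_{\{x_1>a\}}\cP$ and $T'':=\cP\chi_{\{x_2>b\}}\cP$ commute. With $I_a(i,j):=\frac12\int_a^1L_iL_j$ and $\alpha,\beta$ supported on the first two coordinates, $|\alpha|,|\beta|\le q$, expansion in the basis gives
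\[
\la T'T''L_\alpha,L_\beta\ra=I_a(\alpha_1,\beta_1)\,I_b(\alpha_2,\beta_2)\,[\alpha_1+\beta_2\le q].
\]
For $T''T'$ the last factor is $[\beta_1+\alpha_2\le q]$ instead. Taking $\alpha=(q,0,\ldots,0)$ and $\beta=(q-1,1,0,\ldots,0)$, we get $I_a(q,q-1)I_b(0,1)=0$. But for $j\ge1$ and $|x|<1$, Legendre's equation and the Christoffel--Darboux formula give
\[
2j\int_x^1P_jP_{j-1}=(1-x^2)\big(P_j'P_{j-1}-P_jP_{j-1}'\big)(x)=\frac{1-x^2}{j}\sum_{i<j}L_i(x)^2>0 .
\]
This is a contradiction.

(ii) and (iii). Let $T$ be the sum of $\varphi\otimes\varphi$ over the scaling functions in (ii), or over the exceptional elements in (iii). Then $0\le T\le\Id$ and $T$ fixes $\Pi_q$, so $T\ge\cP$. Lemma~\ref{lem:CS} with $w_s=1$ gives $\sum_{s\ne t}|G_{st}|\le(k-1)2^d$, and $0\le G_{ss}\le1$. Define $g(\tau):=\sum_sG_{s,s\tau}$ on $\{\pm1\}^d$. Then
\[
\|g\|_1\le2^{-d}\sum_{s,t}|G_{st}|\le k,\qquad \hat g(S):=2^{-d}\sum_\tau g(\tau)\tau^S=\la Tr_S,r_S\ra\ge0 .
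\]
Since $\la\sgn,L_1\ra^2=3/4$, we have $\hat g(S)\ge\|\cP r_S\|_2^2\ge(3/4)^q$ whenever $|S|=q$.

In (ii), $T=\cP$, and $\cP r_S=0$ for $|S|>q$. So $g$ has degree at most $q$, and \eqref{eq:hyper} gives
\[
(3/4)^q\binom dq^{1/2}\le\|g\|_2\le e^qk.
\]

In (iii), $\|g\|_\infty\le\sum_S\hat g(S)\le\tr T\le N$. Put $u(\tau):=\sum_{|S|=q}\tau^S$ and $p:=2+\ln N$. H\"older's inequality and \eqref{eq:hyper} give
\[
\Big(\frac34\Big)^q\binom dq\le\la g,u\ra\le\|g\|_1^{1-1/p}\|g\|_\infty^{1/p}\|u\|_p\le ek\,(1+\ln N)^{q/2}\binom dq^{1/2}.\qedhere
\]
\end{proof}

\subsection{A matching construction}\label{sec:construction}

Fix $q\ge1$. From now on, $C$ denotes constants that depend only on $q$. A \emph{multiplier} is a function $\lambda:\N_0^d\to\R$. The multiplier $[|\alpha|>q]$ describes the form $\dist_K(f)^2$ in the basis $\{L_\alpha\}$. We shall assemble it from simpler multipliers by sums and products. To make products available, we lift the cube to the group $\bG:=SO(3)^d$.

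We recall some standard facts. Let $\pi_j$ be the orthogonal representation of $SO(3)$ on the real spherical harmonics of degree $j$. It has dimension $D_j$ and is irreducible over $\mathbb C$. A rotation through the angle $\theta$ acts with eigenvalues $e^{\mathrm im\theta}$, $|m|\le j$. There is a unit vector $e_j$ with $\la\pi_j(g)e_j,e_j\ra=P_j(g_{33})$, and the entry $g_{33}$ is uniform on $[-1,1]$ under Haar measure. On $\bG$, put $\pi_\alpha:=\bigotimes_i\pi_{\alpha_i}$ and $\omega_\alpha:=\tr\pi_\alpha/D_\alpha$. For a Haar-distributed $u\in\bG$, the Schur relations read
\begin{equation}\label{eq:schur}
\E\,\pi_\alpha(u)_{ab}\,\pi_\beta(u)_{a'b'}=[\alpha=\beta,\ a=a',\ b=b']/D_\alpha .
\end{equation}

To a real measure $\xi=\sum_ac_a\delta_{g_a}$ on $\bG$ with finitely many atoms, we attach
\[
\hat\xi(\alpha):=\sum_ac_a\pi_\alpha(g_a),\qquad
\lambda_\xi(\alpha):=\frac{\|\hat\xi(\alpha)\|_{\rm HS}^2}{D_\alpha}=\sum_{a,b}c_ac_b\,\omega_\alpha(g_a^{-1}g_b).
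\]
For real $k\ge1$, let $\cC_k$ be the set of finite-valued multipliers of the form $\E\lambda_\xi$, where $\xi$ is a random measure with at most $k$ atoms.

Let $\cM$ be the set of multipliers $\lambda(\alpha)=\int\omega_\alpha\,d\sigma$, where $\sigma$ is a finite real measure on $\bG$. Averaging $\sigma$ over conjugations keeps $\lambda$ and does not increase the total variation. The averaged measure is determined by $\lambda$ and satisfies $\int\pi_\alpha\,d\sigma=\lambda(\alpha)\Id$. We write $\|\lambda\|$ for its total variation. Convolution shows that $\|\lambda\lambda'\|\le\|\lambda\|\|\lambda'\|$.

For example, for $J\subseteq\{1,\ldots,d\}$, the multiplier
\[
z_J(\alpha):=[\alpha_i=0\text{ for all }i\in J]
\]
comes from Haar measure on the factors in $J$, and has norm $1$. By \eqref{eq:schur}, for $j\ge1$ and $|\theta|\le1$, the probability density $1+\theta\omega_j$ on the $i$-th factor gives the multiplier
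\begin{equation}\label{eq:density}
[\alpha_i=0]+\theta D_j^{-2}[\alpha_i=j],
\end{equation}
which also has norm $1$.

The next four lemmas are proved in Section~\ref{sec:proofs}. The first lists the rules we use for $\cC_k$.

\begin{lemma}\label{lem:rules}\leavevmode
\begin{itemize}
\item[\rm a)] $\cC_k$ contains the nonnegative constants and is closed under pointwise convergent nonnegative linear combinations. Moreover, $\cC_k\,\cC_{k'}\subseteq\cC_{kk'}$.
\item[\rm b)] If $\lambda\in\cM$, then $\|\lambda\|\pm\lambda\in\cC_2$.
\item[\rm c)] If $t_i\ge0$, $w_i\in\cM$ and $\sum_it_i\|w_i\|^2\le S$, then $\varepsilon+\sum_it_iw_i^2\in\cC_{2+S/\varepsilon}$ for every $\varepsilon>0$.
\item[\rm d)] If $s,s'$ are constants with $s\pm\lambda\in\cC_k$ and $s'\pm\lambda'\in\cC_{k'}$, then $ss'\pm\lambda\lambda'\in\cC_{kk'}$.
\item[\rm e)] If $\lambda\in\cC_k$, then there are at most $k$ random coefficients $c_a$ and points $x_a\in[-1,1]^d$ with $\E|\sum_ac_af(x_a)|^2=\sum_\alpha\lambda(\alpha)\la f,L_\alpha\ra^2$ for all bounded Borel $f$.
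\end{itemize}
\end{lemma}

Let $h=h(\alpha)$ be the number of nonzero entries of $\alpha$. We call a multiplier \emph{symmetric} if it is invariant under permutations of the entries. For a symmetric $\lambda$ and $\mathbf j\in\N^s$ with $s\le d$, we write $\lambda(\mathbf j):=\lambda(j_1,\ldots,j_s,0,\ldots,0)$, and likewise $D_{\mathbf j}$. The next lemma supplies two multipliers that vanish for $|\alpha|\le q$ and need a number of atoms independent of $d$.

\begin{lemma}\label{lem:annih}\leavevmode
\begin{itemize}
\item[\rm a)] The multiplier $\mu:=\prod_{i=0}^q(1-2^{i-h})$ belongs to $\cC_C$.
\item[\rm b)] There is a symmetric $w\in\cM$ with $\|w\|\le C$ and $w(\alpha)^2\le C^hD_\alpha^{-8}$ such that $\eta:=1-w^2$ belongs to $\cC_C$, vanishes for $|\alpha|\le q$, and is at least $1/C$ for $|\alpha|>q$.
\end{itemize}
\end{lemma}

For $J\subseteq\{1,\ldots,d\}$ and $j\ge1$, let $a_{J,j}(\alpha):=1$ if exactly one of the entries $\alpha_i$, $i\in J$, is nonzero and this entry equals $j$. Otherwise let $a_{J,j}(\alpha):=0$. The following lemma is where Hadamard matrices enter.

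\begin{lemma}\label{lem:had}
There is an absolute constant $C_0\ge1$ such that, for all $J$ and $j$,
\[
C_0D_j^4\pm a_{J,j}\in\cC_{2\sqrt d}\qquad\text{and}\qquad\|a_{J,j}\|\le D_j\sqrt d .
\]
\end{lemma}

Products of $q$ such factors allow small errors to be absorbed exactly.

\begin{lemma}\label{lem:absorb}
For $A\ge1$ and $\varepsilon>0$ there is $\delta=\delta(A,\varepsilon,q)>0$ with the following property. Let $0<\rho\le\delta/\sqrt d$, and let $\lambda$ be a symmetric multiplier with $\lambda(0)=0$ and
\[
|\lambda(\alpha)|\le A^h\rho^{\max(1,\,h-q)}D_\alpha^{-6}\qquad(\alpha\ne0).
\]
Then $\varepsilon+\lambda\in\cC_{2(2\sqrt d)^q}$.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:upper}
For each $q\ge1$ there is a constant $C_q$ such that every box in $\R^d$, $d\ge1$, has a $k$-point formula with $k\le C_qd^{q/2}$. Consequently, every hierarchical partition all of whose blocks are boxes carries a piecewise polynomial $(q,k)$-system with $k\le C_qd^{q/2}$, with the number of framelets bounded as in Lemma~\ref{lem:frames}.
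\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rules}e) and Lemma~\ref{lem:frames}, it is enough to show that $[|\alpha|>q]\in\cC_{Cd^{q/2}}$. There are three steps.

\medskip\noindent
1) \emph{A decomposition.} For $0<\theta\le1$, the multiplier $\theta^h=\prod_i(\theta+(1-\theta)z_{\{i\}})$ has norm at most $1$. Hence $\varepsilon:=\frac14\prod_{i=0}^q(1+2^i)^{-1}$ satisfies $\|\varepsilon\mu\|\le\frac14$. Define $\zeta:=w^2/\eta$ where $h\le q<|\alpha|$, and $\zeta:=0$ elsewhere. If $\nu$ is any multiplier that equals $1/\mu$ where $h>q$, then
\begin{equation}\label{eq:main}
[|\alpha|>q]=\eta\cdot(1-\varepsilon\mu+\zeta)+\mu\cdot\big(\varepsilon+w^2(\nu-\varepsilon)\big).
\end{equation}
Indeed, for $|\alpha|\le q$ we have $\eta=\mu=0$. For $h\le q<|\alpha|$ we have $\mu=0$, and the right side is $\eta+w^2=1$. For $h>q$ it is $(\eta+w^2)(1-\varepsilon\mu)+\varepsilon\mu=1$.

Since $\eta,\mu\in\cC_C$, it remains to place the two other factors in $\cC_{Cd^{q/2}}$. Let $\rho=2^{-R}$, $R\in\N$, satisfy
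\[
\frac{\delta}{2\sqrt d}<\rho\le\frac{\delta}{\sqrt d}.
\]
Here $\delta\le\frac12$ is small enough for the two uses of Lemma~\ref{lem:absorb} below. The constants $A$ in those uses do not depend on $\rho$ or $d$. So $\delta$ depends only on $q$, and $\rho^{-q}\le Cd^{q/2}$.

\medskip\noindent
2) \emph{The factor of $\mu$.} For $h>q$, multiplying geometric series gives $1/\mu=\sum_{r\ge0}t_r2^{-rh}$, where $t_0=1$ and
\[
0\le t_r=\sum_{r_0+\cdots+r_q=r}2^{\sum_iir_i}\le2^{qr}\prod_{l\ge1}(1-2^{-l})^{-1}\le4\cdot2^{qr}.
\]
We take $\nu:=\sum_{r<R}t_r2^{-rh}+\nu'$, where $\nu':=\sum_{r\ge R}t_r2^{-rh}$ for $h>q$ and $\nu':=0$ otherwise. Then
\[
\varepsilon+w^2(\nu-\varepsilon)=\Big(\frac\varepsilon2+(1-\varepsilon)w^2+\sum_{0<r<R}t_r\big(2^{-rh/2}w\big)^2\Big)+\Big(\frac\varepsilon2+w^2\nu'\Big).
\]
Since $\sum_{r<R}t_r\le4\rho^{-q}$, the first bracket lies in $\cC_{Cd^{q/2}}$ by Lemma~\ref{lem:rules}c). For $h>q$ we have $0\le w^2\nu'\le8C^h\rho^{h-q}D_\alpha^{-8}$. So the second bracket lies in $\cC_{Cd^{q/2}}$ by Lemma~\ref{lem:absorb}.

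\medskip\noindent
3) \emph{The factor of $\eta$.} We approximate $\zeta$ by a sum of squares. Let $1\le s\le\min(q,d)$. Colour the $d$ coordinates independently and uniformly with $s$ colours, and let $J_1,\ldots,J_s$ be the colour classes. For $\mathbf j\in\N^s$, put
\[
v_{\mathbf j}(\alpha):=\prod_{i=1}^s\Big(\prod_{l\in J_i}\big([\alpha_l=0]+\sqrt\rho\,D_{j_i}^{-3}[\alpha_l=j_i]\big)-z_{J_i}(\alpha)\Big).
\]
By \eqref{eq:density}, $\|v_{\mathbf j}\|\le2^s$. We have $v_{\mathbf j}(\alpha)^2=\rho^hD_\alpha^{-6}$ if each class $J_i$ contains a nonzero entry of $\alpha$ and all its nonzero entries equal $j_i$. Otherwise $v_{\mathbf j}(\alpha)=0$. Define
\[
\tilde\zeta:=\sum_s\tilde\zeta_s,\qquad
\tilde\zeta_s:=\frac{s^s}{s!}\,\rho^{-s}\sum_{\mathbf j\in\N^s}\zeta(\mathbf j)D_{\mathbf j}^6\;\E\,v_{\mathbf j}^2 .
\]
Lemma~\ref{lem:annih}b) gives $0\le\zeta(\mathbf j)\le CD_{\mathbf j}^{-8}$, so $\sum_{\mathbf j}\zeta(\mathbf j)D_{\mathbf j}^6\le C$. Hence $\frac14+\tilde\zeta\in\cC_{Cd^{q/2}}$ by Lemma~\ref{lem:rules}c).

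If $h<s$, then $\tilde\zeta_s(\alpha)=0$. If $h=s$, then the nonzero entries get distinct colours with probability $s!/s^s$, and in that event exactly one $\mathbf j$ contributes. Thus $\tilde\zeta_s(\alpha)=\zeta(\alpha)$. If $h>s$, then $0\le\tilde\zeta_s(\alpha)\le C\rho^{h-s}D_\alpha^{-6}$, and $h-s\ge\max(1,h-q)$. So Lemma~\ref{lem:absorb} applies to the symmetric multiplier $\zeta-\tilde\zeta$. Using Lemma~\ref{lem:rules}b) for the first bracket below, we obtain
\[
1-\varepsilon\mu+\zeta=\Big(\frac12-\varepsilon\mu\Big)+\Big(\frac14+\tilde\zeta\Big)+\Big(\frac14+\zeta-\tilde\zeta\Big)\in\cC_{Cd^{q/2}} .
\]
The theorem now follows from \eqref{eq:main} and Lemma~\ref{lem:rules}a).
\end{proof}

Since $\binom dq\ge(d/q)^q$ for $d\ge q$, Theorems~\ref{thm:lower} and~\ref{thm:upper} answer the second problem.

\begin{corollary}
For fixed $q\ge1$, the least $k$ such that every tensor-product hierarchical partition of $[0,1]^d$ into boxes carries a $(q,k)$-system is of exact order $d^{q/2}$. The same order holds for the dyadic partition alone. Both statements hold whether or not the framelets are required to be piecewise polynomial.
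\end{corollary}

\section{Illustrative examples}\label{sec:examples}

In low dimensions, the bound $n+1$ of Theorem~\ref{thm:compact} can be optimal even for boxes. We show this for the interval and the square, which carry graph signals and digraph signals, respectively, in \cite{XZ}.

\subsection{Example 1: the interval}

Let $K=[0,1]$, and let $\cB_1$ consist of intervals of length at most $\varepsilon$, where
\[
(q+1)2^q\varepsilon<\dist_K(x^{q+1}).
\]
Then the least $k$ for a $(q,k)$-system is $q+2$.

Theorem~\ref{thm:compact} gives a system with $k=q+2$. Suppose that there is one with $k=q+1$. Pick $y_\ell\in B_\ell$ for each $B_\ell\in\cB_1$, and put $f_i:=\sum_\ell y_\ell^i\chi_{B_\ell}$, so that $\|x^i-f_i\|_2\le i\varepsilon$. Given a framelet $\psi$, take a monic polynomial $\sum_ib_ix^i$ of degree $q+1$ whose roots lie in $[0,1]$ and include the points $y_\ell$ of the intervals supporting $\psi$. Then $\sum_ib_i\la f_i,\psi\ra=0$ and $|b_i|\le\binom{q+1}i$, so
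\[
|\la f_{q+1},\psi\ra|\le\sum_{i\le q}\binom{q+1}i|\la f_i,\psi\ra| .
\]
Take $\ell_2$ norms over $\psi$, and use \eqref{eq:res} together with $\dist_K(f_i)\le i\varepsilon$ for $i\le q$. This gives
\[
\dist_K(x^{q+1})\le\sum_{i\le q+1}\binom{q+1}ii\varepsilon=(q+1)2^q\varepsilon,
\]
a contradiction.

\subsection{Example 2: the dyadic square}

Let $K=[-1,1]^2$ with the dyadic partition, and let $q=1$. Then the least $k$ is $4$. That is, in every $(1,k)$-system some framelet is nonzero on all four sub-squares.

Put $f:=2+|x_1|+|x_2|$ and $f_S:=r_Sf$ for $S\subseteq\{1,2\}$. Then $\sum_Ss^Sf_S=4f\chi_{B_s}$. Hence a framelet that vanishes on some quadrant satisfies
\[
|\la f_{\{1,2\}},\psi\ra|\le|\la f_\emptyset,\psi\ra|+|\la f_{\{1\}},\psi\ra|+|\la f_{\{2\}},\psi\ra| .
\]
If this held for all framelets, then \eqref{eq:res} and the triangle inequality in $\ell_2$ would give
\[
\dist_K(f_{\{1,2\}})\le\dist_K(f_\emptyset)+\dist_K(f_{\{1\}})+\dist_K(f_{\{2\}}).
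\]
For the normalized measure, $\|f\|_2^2=\frac{55}6$, $\la f,1\ra=3$ and $\la f_{\{1\}},x_1\ra=\frac{19}{12}$. By parity, the four squared distances are $\frac{55}6$, $\frac16$, $\frac{79}{48}$ and $\frac{79}{48}$. But
\[
\sqrt{1/6}+2\sqrt{79/48}<3<\sqrt{55/6}.
\]

\section{Final remarks}\label{sec:remarks}

\begin{itemize}
\item[1)] On boxes, the growth of $k$ with $d$ is caused by exact tightness. Let $p$ be the multiplier in the proof of Lemma~\ref{lem:annih}b). Then $1-(1-p)^r=p\sum_{i<r}(1-p)^i$ lies in $\cC_{(2q+2)^r}$ and vanishes for $|\alpha|\le q$. It takes values in $[1-\varepsilon,1]$ elsewhere, once $r$ is large in terms of $q$ and $\varepsilon$. The proof of Lemma~\ref{lem:frames} then gives a frame with bounds $1-\varepsilon$ and $1$, whose framelets have $q+1$ vanishing moments and use a number of children independent of $d$.

\item[2)] With small supports, a nearly quadratic number of framelets per block cannot be avoided. For a $(q,k)$-system on the dyadic cube with $d\ge q$, reflection symmetry gives $G_{st}=2^{-d}g(st)$ in the proof of Theorem~\ref{thm:lower}(ii). The nonzero polynomial $g$ has degree at most $q$, so it is nonzero at $2^{d-q}$ or more points. Whenever $s\ne t$ and $G_{st}\ne0$, some framelet meets both $B_s$ and $B_t$. So the root block, with $m=2^d$ children, needs at least $m(2^{-q}m-1)/k^2$ framelets. This is a covering argument of the kind used in \cite{JMP}.

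\item[3)] Extra scaling functions help little. By Theorem~\ref{thm:lower}(iii), with $d^{O(1)}$ arbitrary scaling functions the dyadic cube still requires $k$ to be at least of order $(d/\log d)^{q/2}$, for fixed $q$.

\item[4)] The constant $C_q$ that our proof gives is large, so Theorem~\ref{thm:compact} is the better bound for small $d$. We have not determined the best constant, or the exact value of $k$ on the dyadic cube for general $d$ and $q$. The framelets come from Carath\'eodory's theorem, and closed formulas as simple as \eqref{eq:XZ} remain to be found.
\end{itemize}

\section{Proofs}\label{sec:proofs}

It remains to prove the four lemmas of Section~\ref{sec:construction}.

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
a) A single atom gives a constant. For $\sum_{i\ge1}t_i\E\lambda_{\xi_i}$, choose $i$ with probability $2^{-i}$ and use the measure $\sqrt{2^it_i}\,\xi_i$. For products, take $\xi$, $\xi'$ and a Haar-distributed $u$ independent. The measure $\xi*\delta_u*\xi'$ has at most $kk'$ atoms, and \eqref{eq:schur} gives
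\[
\E_u\|\hat\xi(\alpha)\pi_\alpha(u)\hat\xi'(\alpha)\|_{\rm HS}^2=\|\hat\xi(\alpha)\|_{\rm HS}^2\|\hat\xi'(\alpha)\|_{\rm HS}^2/D_\alpha .
\]

b) and c). Let $\lambda\ne0$ come from the conjugation-invariant measure $\sigma$. Draw $g_1,g_2,\ldots$ independently from $|\sigma|/\|\lambda\|$, and let $\epsilon_a$ be the sign of $\sigma$ at $g_a$. Then $\E\,\epsilon_a\pi_\alpha(g_a)=\lambda(\alpha)\Id/\|\lambda\|$. For $\xi=\delta_{\rm id}\pm\epsilon_1\delta_{g_1}$ we get $\E\lambda_\xi=2\pm2\lambda/\|\lambda\|$, which proves b). For $\xi=\sum_{a=1}^k\epsilon_a\delta_{g_a}$ with $k\ge2$ we get
\[
\E\lambda_\xi=k+k(k-1)\lambda^2/\|\lambda\|^2 .
\]
So $\lambda^2+\|\lambda\|^2/(k-1)\in\cC_k$. Apply this to each $w_i$ with $k=\lfloor2+S/\varepsilon\rfloor$, and use a).

d) This follows from a) and the identity
\[
2(ss'\pm\lambda\lambda')=(s+\lambda)(s'\pm\lambda')+(s-\lambda)(s'\mp\lambda').
\]

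e) For $g\in\bG$, let $x(g)\in[-1,1]^d$ list the $(3,3)$ entries of its components. With $e_\alpha:=\bigotimes_ie_{\alpha_i}$ we have $L_\alpha(x(g))=\sqrt{D_\alpha}\la\pi_\alpha(g)e_\alpha,e_\alpha\ra$. Fix $\xi=\sum_ac_a\delta_{g_a}$, and put $x_a:=x(ug_au')$ with $u,u'$ independent and Haar-distributed. For a polynomial $f$, two applications of \eqref{eq:schur} give
\[
\E_{u,u'}\Big|\sum_ac_af(x_a)\Big|^2=\sum_\alpha\la f,L_\alpha\ra^2\,\E_{u'}\|\hat\xi(\alpha)\pi_\alpha(u')e_\alpha\|^2=\sum_\alpha\lambda_\xi(\alpha)\la f,L_\alpha\ra^2 .
\]
Each $x_a$ is uniform and $\lambda_\xi$ is bounded, so the identity extends to all $f\in L_2$. Now average over $\xi$, using Tonelli's theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:annih}]
a) Colour the coordinates independently and uniformly with vectors of $\mathbb F_2^{q+1}$, and let $J_v$ be the class of the colour $v$. Put
\[
Z:=\sum_{\mathcal U}\prod_{v\in\mathcal U}(1-z_{J_v}),
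\]
where $\mathcal U$ runs over the bases of $\mathbb F_2^{q+1}$. Let $Z_0$ be the number of bases. By Lemma~\ref{lem:rules}a) and b), $Z\in\cC_{2^{q+1}}$. Also $\|Z\|\le2^{q+1}Z_0$, and $Z$ takes values in $\{0,\ldots,Z_0\}$. Choose a polynomial $F$ with $F(i)^2=1/i-1/Z_0$ for $i=1,\ldots,Z_0$. Then $\|F(Z)\|\le C$, so Lemma~\ref{lem:rules}c) gives
\[
[Z>0]=Z\cdot\big(1/Z_0+F(Z)^2\big)\in\cC_C .
\]
Now $Z(\alpha)>0$ exactly when the colours of the $h$ nonzero entries span $\mathbb F_2^{q+1}$. This is the event that a uniform $(q+1)\times h$ matrix over $\mathbb F_2$ has independent rows, and its probability is $\mu(\alpha)$. Hence $\mu=\E[Z>0]\in\cC_C$.

b) Let $M:=2q+2$, and let $g\in\bG$ have every component equal to a rotation through $2\pi/M$. Put $\xi:=\frac1M\sum_{t=0}^{M-1}(-1)^t\delta_{g^t}$. Then $\hat\xi(\alpha)$ is the orthogonal projection onto the $(-1)$-eigenspace of $\pi_\alpha(g)$. Therefore $p:=\lambda_\xi$ and $1-p=\lambda_{\delta_{\rm id}-\xi}$ both lie in $\cC_M$, and
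\begin{equation}\label{eq:p}
p(\alpha)=\frac1M\sum_{t=0}^{M-1}(-1)^t\omega_\alpha(g^t)=\Pr\big(m_1+\cdots+m_d\equiv q+1\bmod M\big),
\end{equation}
where the $m_i$ are independent and uniform on $\{-\alpha_i,\ldots,\alpha_i\}$. In particular, $p$ is symmetric, $\|p\|\le1$, and $p=0$ for $|\alpha|\le q$.

If $|\alpha|>q$, choose at most $q+1$ entries of $\alpha$ with sum at least $q+1$. The sum of the corresponding $m_i$ can take every residue modulo $M$. Each residue that a single $m_i$ can take has probability at least $1/(2M)$. Conditioning on the other $m_i$, we find $p(\alpha)\ge(2M)^{-q-1}$.

For $0<t<M$ and $j\ge1$, the normalized character of $\pi_j$ at the angle $2\pi t/M$ has modulus
\[
\frac{|\sin(D_j\pi t/M)|}{D_j\sin(\pi t/M)}\le\frac M{D_j}.
\]
So \eqref{eq:p} gives $|1-Mp(\alpha)|\le M^{h+1}/D_\alpha$.

Put $b(x):=(1-Mx)(1-x)^M$ and $w:=b(p)^4$. Then $\|w\|\le C$, $w(0)=1$, and $w^2\le M^{16h}D_\alpha^{-8}$ for $h\ge1$. On $(0,1]$ we have $|b|<1$. This is clear for $Mx\le1$, and otherwise $|b(x)|\le(Mx-1)e^{-Mx}<1$. Since $b'(0)=-2M$, the polynomial $\phi(x):=(1-b(x)^8)/x$ is positive on all of $[0,1]$. We have $\eta=p\,\phi(p)$, which gives the stated values of $\eta$.

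Finally, Bernstein's theorem says that a polynomial positive on $[0,1]$ is a nonnegative combination of finitely many products $x^i(1-x)^{i'}$; see \cite{PR}. Since $\phi$ depends only on $q$, Lemma~\ref{lem:rules}a) gives $\eta\in\cC_C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:had}]
The multiplier $a_{J,j}$ comes from the density $D_j^2\sum_{i\in J}\omega_j(g_i)$ on the factors in $J$. By \eqref{eq:schur}, this density has $L_2$ norm $D_j\sqrt{\#J}$, which proves the norm bound. We prove the other assertion in four steps.

\medskip\noindent
1) \emph{Codes.} Put $L:=4d$. A \emph{code} is a random list of at most $2\sqrt d$ words $\sigma_a\in\{\pm1\}^L$ with real weights $c_a$. Its \emph{cost} is $\E\sum_ac_a^2$. Its \emph{output} is the signed measure $\E\sum_{a\ne b}c_ac_b\delta_{\sigma_a\sigma_b}$ on $\{\pm1\}^L$. By random choice and rescaling, a nonnegative combination of outputs is again an output, and the costs combine in the same way.

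For even $t$ with $|t|\le L$, let $U_t$ be the uniform probability measure on $\{\tau:\sum_i\tau_i=t\}$. Put $\Delta_t:=\frac12(U_t-U_{-t})$, so that $\Delta_{-t}=-\Delta_t$. Given a fixed list, we always randomize it as follows. We apply one uniform permutation to the coordinates of all words. Then we replace $(c_a,\sigma_a)$ by $(\epsilon_ac_a,\epsilon_a\sigma_a)$, with independent uniform signs $\epsilon_a$. An ordered pair of words with original inner product $t$ then contributes $c_ac_b\Delta_t$ to the output.

\medskip\noindent
2) \emph{The cost of $\Delta_t$.} Put
\[
y:=\min\Big(\sqrt{L/10},\ \frac{L}{18(|t|+2)}\Big).
\]
We claim that $\Delta_t$ is an output of cost at most $6/y$. Two words with inner product $t$ and weights $1/\sqrt2$ give cost $1$, which suffices if $y<4$. So assume $y\ge4$, and let $k$ be the largest even integer not exceeding $y$. Then $k\ge\max(4,y/2)$ and $k\le2\sqrt d$.

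Hadamard matrices exist in every order $2^i$ (Sylvester), and in every order $Q+1$ where $Q\equiv3\pmod4$ is a prime power (Paley \cite{Paley}). Choose such orders $u=2^i\in[k,2k]$ and $v=3^{2i'+1}+1\in[k,9k]$. Since $v\equiv4\pmod8$, the integers $u/4$ and $v/4$ are coprime. Hence every multiple of $4$ that is at least $uv/4$ has the form $xu+x'v$ with $x,x'\in\N_0$. In each of the two matrices, normalize the first column to be constant, delete it, and keep $k$ rows. These rows have pairwise inner products $-1$.

Let $t'$ be a multiple of $4$ with $|t'|\le|t|+2$, so that $|t'|\le L/(18k)$. Then $L-t'>L/2\ge5k^2\ge uv/4$, and we can write $L-t'=xu+x'v$. Concatenate $x$ copies of the first array and $x'$ copies of the second. This gives $k$ words of length $L-t'-x-x'$ with pairwise inner products $-x-x'$. We have
\[
x+x'\ge\frac{L-t'}{9k}>\frac L{18k}\ge|t'|.
\]
So we can append $t'+x+x'\ge1$ constant columns. The result is $k$ words of length $L$ with pairwise inner products $t'$. With unit weights, the output is $k(k-1)\Delta_{t'}$ at cost $k$. Thus $\Delta_{t'}$ costs at most $1/(k-1)$, which proves the claim when $4\mid t$.

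If $t\equiv2\pmod4$, take the words for $t'=t+2$ and negate one constant column in half of them. The output is now
\[
\tfrac12k^2\Delta_t+k\big(\tfrac12k-1\big)\Delta_{t+2},
\]
at cost $k$. Adding $k(\frac12k-1)\Delta_{-t-2}$, at cost at most $k/2$, cancels the second term. So $\Delta_t$ costs at most $3/k\le6/y$, and the claim is proved.

\medskip\noindent
3) \emph{A linear density.} Let $t$ now be the sum of $L$ independent uniform signs. The measure with mass $\pm2^{-L}\sum_i\tau_i$ at $\tau$ equals $\E\,|t|\,\Delta_{\pm|t|}$. Since $\E t^2=L$, step 2) shows that it is the output of a code of cost at most
\[
6\,\E\,|t|\Big(\sqrt{10/L}+\frac{18(|t|+2)}L\Big)\le6(\sqrt{10}+54)=:C_0 .
\]

\medskip\noindent
4) \emph{Transfer to $\bG$.} Given this code, draw the components $g_{a,i}$, $i\in J$, independently with densities $1+\sigma_{a,i}\omega_j$. For $i\notin J$, let $g_{a,i}$ be the identity. Put $\xi:=\sum_ac_a\delta_{g_a}$. In $\E\lambda_\xi(\alpha)$, the terms with $a=b$ add up to the cost. By \eqref{eq:density} and independence, the terms with $a\ne b$ add up to
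\[
\pm2^{-L}\sum_\tau\Big(\sum_{i=1}^L\tau_i\Big)\prod_{i\in J}\big([\alpha_i=0]+\tau_iD_j^{-4}[\alpha_i=j]\big)=\pm D_j^{-4}a_{J,j}(\alpha).
\]
Adding a nonnegative constant gives $C_0\pm D_j^{-4}a_{J,j}\in\cC_{2\sqrt d}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
For $1\le s\le d$, let $J_1,\ldots,J_s$ be the classes of a uniform random colouring of the coordinates with $s$ colours. The sum $\sum_{\mathbf j\in\N^s}\lambda(\mathbf j)\prod_ia_{J_i,j_i}(\alpha)$ equals $\lambda(\alpha)$ if $h(\alpha)=s$ and the nonzero entries get distinct colours. Otherwise it is zero. Hence
\begin{equation}\label{eq:expand}
\lambda=\sum_{s=1}^d\frac{s^s}{s!}\sum_{\mathbf j\in\N^s}\lambda(\mathbf j)\;\E\prod_{i=1}^sa_{J_i,j_i}.
\end{equation}
Apply the first assertion of Lemma~\ref{lem:had} to each of the first $\min(s,q)$ factors. Apply its norm bound, with Lemma~\ref{lem:rules}b), to the product of the remaining factors. Lemma~\ref{lem:rules}a) and d) then give
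\[
C_0^s\,d^{\max(0,\,s-q)/2}D_{\mathbf j}^4\pm\prod_{i=1}^sa_{J_i,j_i}\in\cC_{2(2\sqrt d)^q}.
\]
We use the sign of $\lambda(\mathbf j)$ and sum as in \eqref{eq:expand}. Since $s^s/s!\le e^s$ and $\sum_{j\ge1}D_j^{-2}<1$, we obtain $S+\lambda\in\cC_{2(2\sqrt d)^q}$ for a constant
\[
S\le\sum_{s\ge1}(eAC_0)^s\,\delta^{\max(1,\,s-q)}.
\]
The right side does not depend on $d$ and tends to zero with $\delta$. Choose $\delta$ so that it is at most $\varepsilon$, and add the constant $\varepsilon-S$.
\end{proof}

\end{document}
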